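\documentclass[12pt]{amsart}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{axiom}{Axiom}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{notation}{Notation}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\parskip=.075in

\title[Unavoidable Beliefs]{Unavoidable Beliefs: Kreps--Wilson Consistency and the Limits of Lexicographic Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which off-equilibrium beliefs a payoff-independent theory of dynamic games has to allow. Games have perfect recall, finite action and information sets, and continuous payoffs. We show that an assessment is consistent in the sense of Kreps and Wilson if and only if it can be forced: after adding unobserved bystanders and choosing payoffs, it is reproduced by every sequentially rational assessment that obeys Bayes' rule on the path and across a single unobserved move. We use finitely many bystanders for a finite game and countably many otherwise. Consistency is therefore the least theory that obeys this form of Bayes' rule, guarantees existence, and survives the removal of bystanders. With an infinite horizon, lexicographic probabilities fall short. When chance moves are objective, every countable linear order of levels is required by some two-player zero-sum game, and in an open family of stationary two-player discounted games no equilibrium is supported by lexicographic beliefs of any order type.
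\end{abstract}

\maketitle

\section{Introduction}

An equilibrium of a dynamic game rests on what the players would believe after events that are not supposed to happen. Kreps and Wilson \cite{KW} require these beliefs to be \emph{consistent}, that is, to be limits of beliefs derived from completely mixed strategies. The trembles in this definition are not part of the game, and much effort has gone into replacing them by something more basic. Blume, Brandenburger and Dekel \cite{BBDa,BBDb} use finite sequences of probabilities, each infinitely more important than the next. Cruz Sanchez \cite{CS} allows infinitely many such levels, which need not be well ordered and may carry different risk attitudes. He proposes the resulting model as a foundation for reasoning off the equilibrium path in infinite games. This raises a question that comes before any axiomatization of preferences: which beliefs must a model allow if equilibria are to exist?

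Our answer, for theories that ignore payoffs and unobserved bystanders, is that it must allow all the consistent ones. We study finite and infinite horizon games with perfect recall, finite action and information sets, and continuous payoffs. A \emph{theory of beliefs} says which assessments (pairs of strategies and beliefs) are admitted in each game tree, without looking at payoffs. We ask three things of it. It should respect Bayes' rule, on the path and across a single unobserved move. It should admit a sequentially rational assessment whatever the payoffs. Finally, an admitted assessment should remain admitted when we delete bystanders whose moves the other players never see and which do not affect their options. None of these axioms mentions trembles, infinitesimals or independence. Theorem \ref{least} shows that there is a least theory satisfying them, and that it is Kreps--Wilson consistency. This holds for the class of finite games, and for the class of all our games when countably many players are allowed.

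The reason is Theorem \ref{forcing}. Given any consistent assessment, one can add bystanders and choose payoffs so that every equilibrium reproduces it, off-path beliefs included. The difficulty is that a belief held several deviations away from the path ordinarily has no effect on the path. We create such an effect. A wrong belief anywhere leads one bystander to make a call, and calls lead the original players to tremble in a prescribed way. Once they tremble, Bayes' rule corrects their beliefs and calling no longer pays. So in equilibrium nobody calls, and no belief is wrong.

We then turn to lexicographic models, for which two players are enough if chance moves are treated as objective lotteries. Theorem \ref{levels} shows that the generality sought in \cite{CS} is needed. For every countably infinite linear order there is a zero-sum game in which a player's unique minimax strategy can be justified only by a hierarchy containing that order. Theorem \ref{nolex} shows that this generality is still not sufficient. In a simple stationary game, and in all games with nearby payoff tables, no equilibrium can be justified by any hierarchy of probabilities. What fails is the postulate, Axiom SE in \cite{CS}, that each class of comparably likely events has a top event.

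\subsection{Related Literature}

Fudenberg and Tirole \cite{FT} and Battigalli \cite{Bat} study independence conditions on beliefs that are in general weaker than consistency. Kohlberg and Reny \cite{KR} characterize consistency by requiring relative probabilities to extend to independent, identical repetitions of the game. These papers ask what excludes the inconsistent assessments. We ask what prevents a theory from excluding the consistent ones. Particular further restrictions are known to conflict with sequential equilibrium, among them structural consistency (Kreps and Ramey \cite{KRam}) and the support restriction (Madrigal, Tan and Werlang \cite{MTW}). Theorem \ref{least} treats at once all restrictions that ignore payoffs and bystanders.

The closest precedent in method concerns Nash equilibrium. Peleg, Potters and Tijs \cite{PPT} and Norde, Potters, Reijnierse and Vermeulen \cite{NPRV} prove minimality results by making a given equilibrium the only one that survives in a game with more players. Brandl and Brandt \cite{BB} give a different axiomatization. Beliefs play no role in these results. Our third axiom borrows its name from Mertens \cite{Mer}. Using auxiliary players to copy probabilities and compute polynomials is standard \cite{Bub,Levy,VV}. The new step is the feedback from off-path beliefs to trembles.

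Halpern \cite{Hal} shows that on an infinite space a finitely additive conditional probability system need not come from a lexicographic one. Theorems \ref{levels} and \ref{nolex} show that equilibrium can force such systems on the players. Simon and Stinchcombe \cite{SS} find a different obstacle in infinite games, a conflict between existence and admissibility. Our arguments do not assume admissibility. Existence of sequential equilibrium with an infinite horizon goes back to Fudenberg and Levine \cite{FL}. For infinite action sets, which we do not treat, see \cite{MR,GMP}.

Section \ref{setting} gives the definitions and axioms, Section \ref{results} states and proves the theorems, and Section \ref{conclusion} concludes. Four auxiliary lemmas are in the Appendix.

\section{Setting and Axioms}\label{setting}

A \emph{form} $\Gamma$ is an extensive form with perfect recall and at most countably many players. Every node is a finite history and has finitely many immediate successors, every information set is finite, and chance moves have positive probabilities. The form is \emph{finite} if its tree is finite. A \emph{play} is a maximal path in the tree. The plays form a compact space, whose topology is generated by the sets of plays through a given node. \emph{Payoffs} are continuous real functions on this space, one for each player. Discounted sums of bounded stage payoffs are an example.

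\begin{notation}
Actions at different information sets are regarded as distinct. For a profile $\sigma$ of behavior strategies, $\sigma(a)$ is the probability of the action $a$, and $p_\sigma(x)$ and $p_\sigma(h)$ are the probabilities of reaching the node $x$ and the information set $h$. The node that follows $x$ after $a$ is $xa$.
\end{notation}

An \emph{assessment} $(\sigma,\mu)$ consists of a profile and a probability $\mu$ on each information set. It is \emph{sequentially rational} if, at each information set, the owner cannot raise his expected payoff by changing his strategy, when the current node is drawn from $\mu$ and the others continue with $\sigma$. It is \emph{consistent} if it is the coordinatewise limit of assessments $(\sigma_n,\mu_n)$ in which $\sigma_n$ is completely mixed and $\mu_n$ is given by Bayes' rule. A \emph{sequential equilibrium} has both properties.

The next definition asks for Bayes' rule in just two situations. In the second, one player moves right after another, with the same information and without seeing his move.

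\begin{definition}[Bayesian assessment]\label{bayes}
An assessment is Bayesian if
\begin{enumerate}
\item[(a)] $\mu(x)=p_\sigma(x)/p_\sigma(h)$ whenever $x\in h$ and $p_\sigma(h)>0$;
\item[(b)] whenever the set of all immediate successors of the nodes of an information set $h$ is itself an information set, $\mu(xa)=\mu(x)\sigma(a)$ for each $x\in h$ and each action $a$ at $h$.
\end{enumerate}
\end{definition}

A model of a game always leaves out people who watch it and act on the side. We now describe how to put them back.

\begin{definition}[enlargement]
A form $\Gamma'$ is an enlargement of $\Gamma$ if it is obtained by inserting moves of new players, called bystanders, each with one information set and two actions, so that:
\begin{enumerate}
\item[(i)] deleting the bystanders' actions turns each node $y$ of $\Gamma'$ into a node $\pi(y)$ of $\Gamma$, and each play into a play;
\item[(ii)] at each nonterminal node $y$ where no bystander moves, the mover, the actions and any chance probabilities are those of $\pi(y)$;
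\item[(iii)] for each information set $h$ of $\Gamma$, the nodes $y$ as in (ii) with $\pi(y)\in h$ form one information set $h'$.
\end{enumerate}
The restriction to $\Gamma$ of an assessment $(\sigma',\mu')$ keeps the strategies of the original players and gives $x\in h$ the probability $\mu'(\{y\in h':\pi(y)=x\})$.
\end{definition}

Thus bystanders may learn something about the play, but the original players learn nothing from them and have exactly the same strategies as before.

Let $\mathcal C$ be either the class of finite forms or the class of all forms. A \emph{theory of beliefs} on $\mathcal C$ assigns to each $\Gamma\in\mathcal C$ a set $\mathcal B(\Gamma)$ of assessments. The first axiom is a minimal requirement of coherence.

\begin{axiom}[Bayes]
Every assessment in $\mathcal B(\Gamma)$ is Bayesian.
\end{axiom}

The second says that the theory never rules out equilibrium altogether.

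\begin{axiom}[Existence]
For all payoffs on $\Gamma\in\mathcal C$, some assessment in $\mathcal B(\Gamma)$ is sequentially rational.
\end{axiom}

The third says that beliefs acceptable in the presence of bystanders remain acceptable when the bystanders are left out of the description.

\begin{axiom}[Small worlds]
If $\Gamma'\in\mathcal C$ is an enlargement of $\Gamma\in\mathcal C$, the restriction of each assessment in $\mathcal B(\Gamma')$ belongs to $\mathcal B(\Gamma)$.
\end{axiom}

For the results on lexicographic beliefs we need only one kind of two-player game. A \emph{stopping game} is given by a sequence $B_1,B_2,\dots$ of two-element sets of dates, and by a finite payoff table for each $B_j$, with entries tending to zero as $j\to\infty$. Player 1 decides at each date $1,2,\dots$ whether to stop, observing nothing. Let $T$ be the date at which he stops, with $T=\infty$ if he never does. After he stops, chance tosses a coin until it shows heads, and so selects \emph{test} $j$ with probability $2^{-j}$. If $T\in B_j$, player 2 is told $j$, but not which of the two dates occurred. He chooses an action, and the $j$th table determines the payoffs. On all other plays both players get zero. These payoffs are continuous.

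\begin{definition}[lexicographic justification]
Let $(\Lambda,\gg)$ be a linearly ordered set of levels. A lexicographic system for player 2 is a family $(P_\alpha)_{\alpha\in\Lambda}$ of finitely additive probabilities, on any state space on which the events $\{T=t\}$ are defined, such that for each $j$ there is a highest $\alpha$ with $P_\alpha(T\in B_j)>0$. The belief at test $j$ is that $P_\alpha$ conditioned on $\{T\in B_j\}$. The system justifies a strategy of player 2 if every action it uses at a test is a best reply to the belief there.
\end{definition}

This covers the finite systems of \cite{BBDa}, systems of any ordinal length, and the probabilities attached to top events in \cite{CS}. The levels need not be mutually singular. Justification is necessary for lexicographic optimality, because a change of action at test $j$ affects no level above the highest one that gives $B_j$ positive probability. As in \cite{BBDa}, the chance move is an objective lottery. Remark \ref{chance} shows how to do without it.

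\section{Results}\label{results}

Our main result identifies the consistent assessments with those that incentives can force. The payoffs in the enlargement, including those of the original players, are chosen to suit the assessment.

\begin{theorem}[Forcing]\label{forcing}
An assessment $(\sigma^*,\mu^*)$ of a form $\Gamma$ is consistent if and only if there are an enlargement $\Gamma'$ and payoffs on $\Gamma'$ such that every Bayesian and sequentially rational assessment of $\Gamma'$ restricts to $(\sigma^*,\mu^*)$. If $\Gamma$ is finite, $\Gamma'$ can be taken finite.
\end{theorem}

\begin{proof}
Suppose that $\Gamma'$ and its payoffs are given. By Lemma \ref{exist} there is a sequential equilibrium. By Lemma \ref{restrict} it is Bayesian and its restriction is consistent. That restriction is $(\sigma^*,\mu^*)$.

Conversely, let $(\sigma^*,\mu^*)$ be consistent. List the information sets of $\Gamma$ as $h_1,h_2,\dots$ in order of the least depth of their nodes. By perfect recall, each player meets his own information sets in increasing order of index.

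Lemma \ref{curve} provides a continuous curve of profiles $\sigma^\delta$, $0\le\delta\le1$, with $\sigma^0=\sigma^*$ and with $\sigma^\delta$ completely mixed for $\delta>0$. Write $p_\delta$ for its reach probabilities and, when $\delta>0$, $\mu^\delta$ for its Bayes beliefs. The lemma also provides continuous functions $\theta_x$ and $\varphi$, and constants $\kappa_k>0$, such that
\begin{gather}
\theta_x(0)=\mu^*(x),\qquad \theta_x(\delta)>\mu^\delta(x)\quad(\delta>0),\label{theta}\\
\varphi(0)=0,\qquad\varphi(1)=1,\qquad 0<\varphi(\delta)\le\delta\quad(\delta>0),\label{phi}\\
\kappa_k\,\varphi(\delta)\le p_\delta(h_k).\label{kappa}
\end{gather}
If $\Gamma$ is finite, then $\sigma^\delta(a)$, $\theta_x$ and $\varphi$ are polynomials in $\delta$.

\emph{The form.} Each bystander chooses $0$ or $1$, and all the nodes at which he moves form one information set. We use the same letter for a bystander and for his action. There are three groups of inserted moves.

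First, a \emph{caller} $c$ and then a \emph{dial} $d$ move before $\Gamma$ begins.

Second, whenever play in $\Gamma$ reaches a node of $h_k$, a block of moves is inserted immediately before the owner's move. If $c=0$, the block starts with a \emph{witness} $w_k$. Whatever $c$ is, it then contains, in a fixed order, an \emph{observer} $o_x$ for each $x\in h_k$ and a \emph{guard} $g_a$ for each action $a$ at $h_k$.

Third, there are \emph{rounds} $n=1,2,\dots$. In round $n$ a \emph{copy} $y_n$ moves, and then an \emph{auditor} $z_n$. If $c=1$ and $h_n$ exists, the witness $w_n$ moves after them. If $\Gamma$ is infinite, round $n$ comes right after the $n$th move of $\Gamma$, and when the play of $\Gamma$ ends the remaining rounds follow in succession. If $\Gamma$ is finite, we use only $N$ rounds and put them all at the end, where $N$ is at least the number of information sets and the degree of each polynomial above.

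Each bystander moves at most once on a play. The nodes of any one information set have bounded depth, so there are finitely many of them. Hence this is an enlargement, and it is finite if $\Gamma$ is.

\emph{The payoffs.} For a continuous function $f$ on $[0,1]$, Lemma \ref{coins} gives a continuous function $\langle f\rangle$ of the copies' actions whose mean is $f(\delta)$ when each copy independently plays $1$ with probability $\delta$. When $\langle f\rangle$ enters a bystander's payoff, we build it only from copies that move after every node of his information set. Lemma \ref{coins} allows this when $\Gamma$ is infinite, and it is automatic when $\Gamma$ is finite.

Let $f_a(\delta)=\sigma^\delta(a)$. Let $1_x$ and $1_a$ indicate that the play of $\Gamma$ passes through $x$ and that it uses $a$. A bystander gets zero unless he moves and plays $1$. In that case he gets the following \emph{gain}.
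\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|l}
\text{bystander}&\text{gain}\\ \hline
\text{copy }y_n& z_n-\frac12\\
\text{auditor }z_n& d-y_n\\
\text{dial }d& c-\langle\varphi\rangle\\
\text{guard }g_a& 1_a-\langle f_a\rangle\\
\text{observer }o_x& 1_x-\langle\theta_x\rangle\\
\text{witness }w_k& \kappa_k/8\ \text{ if }c=1,\qquad \max_{x\in h_k}o_x-\frac12\ \text{ if }c=0\\
\text{caller }c& \sum_k2^{-k-1}w_k-d
\end{array}
\]
An original player who chooses $a$ at $h_k$ pays a fine of $4^{-k}g_a$. His payoff is minus the sum of his fines. All these payoffs are continuous.

Fix a Bayesian and sequentially rational assessment of $\Gamma'$, and let $(\sigma,\mu)$ be its restriction. A bystander surely plays $1$ if his expected gain is positive, and surely plays $0$ if it is negative. Let $\gamma$ and $\delta$ be the probabilities with which the caller and the dial play $1$.

Definition \ref{bayes}(b) applies at every step from the first observer of a block to the owner. It has two consequences. Each observer at $h_k$ assigns probability $\mu(x)$ to the nodes lying over $x\in h_k$. Also, the owner of $h_k$ believes that the guards in the block have followed their strategies.

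\emph{Step 1: each copy plays $1$ with probability $\delta$.} Let $\eta$ be this probability for $y_n$. The auditor's information set is reached with probability one, so his expected gain is $\delta-\eta$. If $\eta<\delta$, he plays $1$, so $\eta=1$, which is impossible. If $\eta>\delta$, he plays $0$, so $\eta=0$, which is also impossible. It follows that a bystander whose gain contains $\langle f\rangle$ expects it to equal $f(\delta)$, whatever his beliefs, because the copies involved have yet to move.

\emph{Step 2: $\gamma=\varphi(\delta)$.} The dial's expected gain is $\gamma-\varphi(\delta)$. If it is positive, then $\delta=1$ and $\gamma>1$. If it is negative, then $\delta=0$ and $\gamma<0$.

\emph{Step 3: $\sigma=\sigma^\delta$.} At every node where he moves, the guard $g_a$ has expected gain $\sigma(a)-\sigma^\delta(a)$. Suppose that the two profiles differ at $h_k$. Then there are actions $a$ and $b$ at $h_k$ with $\sigma(a)>\sigma^\delta(a)$ and $\sigma(b)<\sigma^\delta(b)$. So $g_a=1$ and $g_b=0$ surely, and the owner believes this. By moving the weight $\sigma(a)>0$ from $a$ to $b$ he saves $4^{-k}\sigma(a)$ in expected fines at $h_k$. His earlier fines do not change, and his later ones rise by at most
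\[
\sigma(a)\sum_{l>k}4^{-l}=\tfrac13\,4^{-k}\sigma(a).
\]
This contradicts sequential rationality.

\emph{Step 4: $\delta=0$.} Suppose that $\delta>0$. Then $\gamma>0$ by Step 2, so the caller's expected gain is nonnegative. Since $\sum_k2^{-k-1}\le\frac12$, this gives $\delta\le\frac12$, and hence $\gamma\le\frac12$ by \eqref{phi}.

By Step 3 and Lemma \ref{restrict}, the play of $\Gamma$ reaches each decision node $x$ with probability $p_\delta(x)>0$, whichever action the caller takes. Bayes' rule gives $\mu=\mu^\delta$. By \eqref{theta}, every observer has negative expected gain and plays $0$.

The information set of $w_k$ is reached with $c=1$ with probability $\gamma$, and with $c=0$ with probability $(1-\gamma)p_\delta(h_k)$. By Bayes' rule his expected gain has the sign of
\[
\frac{\gamma\kappa_k}{8}-\frac{(1-\gamma)p_\delta(h_k)}{2}
\ \le\ \frac{p_\delta(h_k)}{8}-\frac{p_\delta(h_k)}{4}\ <\ 0,
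\]
where we used Step 2 and \eqref{kappa}. So every witness plays $0$. The caller's expected gain is then $-\delta<0$, a contradiction. We conclude that $\delta=\gamma=0$ and $\sigma=\sigma^*$.

\emph{Step 5: $\mu=\mu^*$.} Otherwise $\mu(x)>\mu^*(x)=\theta_x(0)$ for some $k$ and some $x\in h_k$. The observer $o_x$ then surely plays $1$. So the expected gain of $w_k$ is positive at every node of his information set: it is $\kappa_k/8$ where $c=1$, and $\frac12$ where $c=0$. Whatever he believes, he plays $1$. The caller's expected gain is now at least $2^{-k-1}$, so $\gamma=1$. This contradicts Step 4.
\end{proof}

The characterization of consistency follows.

\begin{theorem}[The least theory of beliefs]\label{least}
Let $\mathcal C$ be the class of finite forms or the class of all forms. The theory that admits exactly the consistent assessments satisfies Bayes, Existence and Small worlds. Every theory on $\mathcal C$ that satisfies these axioms admits all consistent assessments.
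\end{theorem}

\begin{proof}
The first claim is Lemmas \ref{restrict} and \ref{exist}. For the second, let $(\sigma^*,\mu^*)$ be a consistent assessment of $\Gamma\in\mathcal C$, and take $\Gamma'\in\mathcal C$ and its payoffs from Theorem \ref{forcing}. By Existence, $\mathcal B(\Gamma')$ contains a sequentially rational assessment. By Bayes it is Bayesian, so it restricts to $(\sigma^*,\mu^*)$. By Small worlds, $(\sigma^*,\mu^*)\in\mathcal B(\Gamma)$.
\end{proof}

The sequential equilibria of a game are thus the sequentially rational assessments that no such theory can exclude. In particular, the axioms leave no room for a requirement such as ``one deviation is more likely than two'', which some consistent assessments violate.

We now ask whether lexicographic beliefs leave enough room. The next two results use neither bystanders nor the Small worlds axiom. The first shows that no countable order type can be ruled out.

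\begin{theorem}[Every hierarchy is needed]\label{levels}
For each countably infinite linear order $L$ there is a zero-sum stopping game in which player 2 has a unique minimax strategy. This strategy is justified by some lexicographic system with levels $\Lambda$ if and only if $L$ embeds in $\Lambda$.
\end{theorem}

\begin{proof}
Add a lowest element to $L$, identify the resulting set with the set of dates, and write $t\rhd s$ when $t$ is higher than $s$. Enumerate as $(s_j,t_j,k_j)$ all triples in which $t_j\rhd s_j$ and $k_j$ is a positive integer. Put $B_j=\{s_j,t_j\}$. At test $j$, player 2 may \emph{pass} or \emph{bet}. Passing gives zero. If he bets, he wins $m_j$ from player 1 when $T=s_j$, and loses $m_j/k_j$ when $T=t_j$.

To choose the stakes $m_j$, put $\ell_j(q)=q(t_j)/k_j-q(s_j)$ for a distribution $q$ of $T$. The first $N$ tests involve finitely many dates. Giving these dates weights that grow fast enough with their rank under $\rhd$, we obtain a distribution $q_N$ with
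\[
\varepsilon_N=\min_{j\le N}\ell_j(q_N)>0.
\]
Let $(m_j)$ be positive and decreasing, with $m_{N+1}\le\varepsilon_N/N$ for all $N$.

Each player can guarantee zero, one by never stopping and the other by always passing. So the value is zero. Suppose that player 2 bets at test $j$ with probability $\lambda_j$, and that $\lambda_i>0$ for some $i$. Since $|\ell_j|\le1$, for $N\ge i$ the strategy $q_N$ gives player 1
\[
\sum_j2^{-j}m_j\lambda_j\ell_j(q_N)\ \ge\ 2^{-i}m_i\lambda_i\varepsilon_N-m_{N+1}
\ \ge\ \varepsilon_N\Bigl(2^{-i}m_i\lambda_i-\frac1N\Bigr).
\]
This is positive for large $N$. Hence always passing is the only minimax strategy.

Passing at the test $(s,t,k)$ is a best reply exactly when $t$ is believed to be at least $k$ times as likely as $s$. A lexicographic system gives the same belief on $\{s,t\}$ for every $k$. It therefore justifies always passing exactly when this belief is concentrated on $t$ whenever $t\rhd s$.

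Suppose that this is so. Each $t\in L$ has a date below it, so there is a highest level $\alpha(t)$ giving positive probability to $\{T=t\}$. If $t\rhd s$, then $\{T=s\}$ has probability zero at $\alpha(t)$ and at all higher levels. Thus $\alpha$ embeds $L$ in $\Lambda$. Conversely, given an embedding $\alpha$, let $P_{\alpha(t)}$ be the point mass at $t$, and put the point mass at $\infty$ on all other levels. This system justifies always passing.
\end{proof}

So no countable ordinal bounds the length of the lexicographic systems needed in zero-sum games. When $L$ is the order of the rationals, no well-ordered system will do.

Allowing arbitrary orders does not restore existence. Fix a discount factor $\beta\in[\frac12,1)$. Consider the stopping game with $B_j=\{j,j+1\}$, in which the payoffs at test $j$ are $\beta^j$ times those in the following table. The first entry in each pair belongs to player 1.
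\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|ccc}
&\text{Early}&\text{Pass}&\text{Late}\\ \hline
T=j&(-1,\,2)&(-1,\,0)&(9,\,-4)\\
T=j+1&(9,\,-1)&(-1,\,0)&(-1,\,1)
\end{array}
\]
Player 2 may guess when player 1 stopped, and player 1 profits only from a wrong guess. The game is stationary: the test could equally be selected by tossing a coin in each period, and it always asks whether the stop came in that period or in the one before.

\begin{theorem}[No hierarchy suffices]\label{nolex}
Change each of the twelve entries of the table by less than $1/20$, or leave it unchanged. The resulting game has a sequential equilibrium. In no Nash equilibrium is the strategy of player 2 justified by a lexicographic system.
\end{theorem}

\begin{proof}
Existence is Lemma \ref{exist}. Let $r\in[0,\infty]$ be the odds that player 2 assigns to $T=j+1$ against $T=j$ at test $j$, and let $p=r/(1+r)$, with $p=1$ if $r=\infty$. In the original table Early, Pass and Late give him $2-3p$, $0$ and $5p-4$. Hence:
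\begin{itemize}
\item Early is the only best reply if $r\le\frac32$, and Late is the only best reply if $r\ge5$;
\item Pass is strictly better than Early if $r\ge3$, and strictly better than Late if $r\le3$.
\end{itemize}
Each comparison has a margin of at least $\frac16$, so it survives the change of entries.

Fix a Nash equilibrium, and let $q_t$ be the probability that $T=t$. Suppose that $q_t>0$ for some finite $t$, and choose $t$ to maximize $3^{-t}q_t$. Then $q_{t+1}\le3q_t$ and, if $t>1$, $q_t\ge3q_{t-1}$. The tests involving $t$ are reached with positive probability. So player 2 does not say Late at test $t$, and does not say Early at test $t-1$. Stopping at $t$ then gives player 1 a negative payoff, while never stopping gives zero. This contradicts $q_t>0$. Hence player 1 never stops.

Stopping at $t$ exposes player 1 to tests $t-1$ and $t$, with weights in the ratio $1:\beta/2$, where $\frac14\le\beta/2<\frac12$. For $t=1$ only the second test is present. A sure wrong guess at either test would make stopping profitable, since $(9-\frac1{20})/4>1+\frac1{20}$. So at no test does player 2 surely say Early or surely say Late. Any beliefs that make his actions best replies must therefore satisfy
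\begin{equation}\label{odds}
\tfrac32<r<5\qquad\text{at every test.}
\end{equation}

Suppose that such beliefs come from a lexicographic system. By \eqref{odds}, the level used at test $j$ gives positive probability to both $j$ and $j+1$, and no higher level gives positive probability to either. Consecutive tests share a date, so all tests use the same level $\alpha$. Then $P_\alpha(T=1)>0$ and $P_\alpha(T=j+1)>\frac32P_\alpha(T=j)$ for all $j$. No finitely additive probability has this property.
\end{proof}

In the language of \cite{CS}, all dates lie in one class of comparably likely events, and their relative weights have an infinite sum. The class can therefore have no top event.

\begin{remark}
Level-dependent risk attitudes do not remove either obstacle. Rescale each player's payoffs into $[0,1]$ and read them as objective probabilities of winning a prize. With only two outcomes, ordinally equivalent utility indices are positive affine transformations of one another. Best replies at each test are then the same as before.
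\end{remark}

\begin{remark}\label{chance}
The objective chance move can be traded for a third player. Let player 2 choose the test $J$ himself, with $J=\infty$ meaning no test, and let player 3 choose $e_1,e_2,\ldots\in\{0,1\}$. These choices are made date by date and are not observed by the others. Give player 3 the payoff $\sum_j2^{-j}e_j(1_{J=j}-2^{-j})$. When $J=j$, add $2M_j(1-2e_j)$ to the payoff of player 2, where $M_j>0$ bounds the absolute values in the $j$th table and $M_j\to0$.

In a Nash equilibrium, a test chosen with probability below $2^{-j}$ has $e_j=0$ and pays player 2 a positive amount. A test chosen with probability above $2^{-j}$ pays him a negative amount, and $J=\infty$ pays zero. Since $\sum_j2^{-j}=1$, he must choose each $j$ with probability exactly $2^{-j}$. Every Nash equilibrium thus induces one of the original game, and the restrictions on justifying it carry over to a game with no chance moves.
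\end{remark}

\section{Conclusion}\label{conclusion}

Consistency can be defined without trembles: it is what Bayes' rule, existence and the irrelevance of bystanders oblige a payoff-independent theory to admit. This characterizes it as the least such theory, and does not say that larger ones are unreasonable. The result also does not cover refinements that use payoffs, such as forward induction, and the payoffs constructed in Theorem \ref{forcing} are special.

For infinite games, our results support one feature of the model in \cite{CS} and count against another. Hierarchies that are not well ordered are needed. Top events, however, can be incompatible with equilibrium, even for an open set of payoff tables in a stationary game. A decision-theoretic foundation for sequential equilibrium with an infinite horizon must allow a class of comparably likely events to have infinite total weight.

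\appendix

\section{Proofs}

\begin{lemma}\label{restrict}
Consistent assessments are Bayesian. If $\sigma'$ is a profile of an enlargement of $\Gamma$, with restriction $\sigma$, then for each $x\in h$ the nodes of $h'$ over $x$ have total probability $p_\sigma(x)$. The restriction of a consistent assessment is consistent.
\end{lemma}

\begin{proof}
The identities $\mu(x)p_\sigma(h)=p_\sigma(x)$ and those in Definition \ref{bayes}(b) hold for completely mixed profiles with their Bayes beliefs. Each involves finitely many coordinates, so they pass to the limit.

For a nonterminal node $x$ of $\Gamma$, let $Y(x)$ be the set of nodes over $x$ at which no bystander moves. If $x$ is the root, every play meets $Y(x)$ exactly once. If $xa$ is nonterminal, a play meets $Y(xa)$ if and only if it meets $Y(x)$ and takes $a$ there, and then it does so exactly once. The probability of $a$ is the same at every node of $Y(x)$ as at $x$. By induction, $Y(x)$ has probability $p_\sigma(x)$.

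Hence the Bayes beliefs of a completely mixed $\sigma'$ restrict to those of $\sigma$. Restriction is continuous because information sets are finite, and the last claim follows.
\end{proof}

The next lemma uses the truncation argument of \cite{FL}.

\begin{lemma}\label{exist}
Every form has a sequential equilibrium for all continuous payoffs.
\end{lemma}

\begin{proof}
List the information sets as $h_1,h_2,\dots$. For each $n$, hand those after $h_n$ to chance, with uniform probabilities. Cut the tree at a depth beyond all nodes of $h_1,\dots,h_n$, and replace each continuation by its expected payoffs. This is a finite game with perfect recall, so it has a sequential equilibrium $(\sigma_n,\mu_n)$ \cite{KW}. Extend $\sigma_n$ by uniform play, and pass to a subsequence along which every coordinate converges. Call the limit $(\sigma,\mu)$.

For each $n$, some completely mixed profile, together with its Bayes beliefs, is within $1/n$ of $(\sigma_n,\mu_n)$ on $h_1,\dots,h_n$. So $(\sigma,\mu)$ is consistent.

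A continuous payoff is a uniform limit of payoffs that depend on boundedly many moves. The expected payoff from a node is therefore continuous in the profile. Given a deviation $\tau$ by one player, let $\tau_n$ agree with $\tau$ on his sets among $h_1,\dots,h_n$ and be uniform elsewhere. For $n\ge k$, the deviation $\tau_n$ is not profitable at $h_k$ under $(\sigma_n,\mu_n)$. In the limit, $\tau$ is not profitable at $h_k$ under $(\sigma,\mu)$.
\end{proof}

\begin{lemma}\label{curve}
Let $(\sigma^*,\mu^*)$ be consistent. There is a continuous curve of profiles $\sigma^\delta$, $0\le\delta\le1$, with $\sigma^0=\sigma^*$ and with $\sigma^\delta$ completely mixed for $\delta>0$, and there are continuous functions $\theta_x,\varphi$ and constants $\kappa_k>0$, such that \eqref{theta}, \eqref{phi} and \eqref{kappa} hold. If the form is finite, $\sigma^\delta(a)$, $\theta_x$ and $\varphi$ can be taken to be polynomials.
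\end{lemma}

\begin{proof}
Let $(\sigma_n,\mu_n)\to(\sigma^*,\mu^*)$ as in the definition of consistency. For $\delta=\lambda/n+(1-\lambda)/(n+1)$ with $0\le\lambda\le1$, and for an action $a$ at $h$, put
\[
\sigma^\delta(a)=\frac{\sigma_n(a)^\lambda\,\sigma_{n+1}(a)^{1-\lambda}}{Z_h(\delta)},
\]
where $Z_h(\delta)$ makes the probabilities at $h$ sum to one. The numerator lies between $\sigma_n(a)$ and $\sigma_{n+1}(a)$. So $Z_h(\delta)\to1$ and $\sigma^\delta\to\sigma^*$ as $\delta\to0$. Only finitely many moves precede a node $x\in h$, and therefore
\[
\frac{p_\delta(x)}{p_{\sigma_n}(h)^\lambda\,p_{\sigma_{n+1}}(h)^{1-\lambda}}
=\mu_n(x)^\lambda\,\mu_{n+1}(x)^{1-\lambda}\,(1+o(1))\longrightarrow\mu^*(x).
\]
Dividing by the sum over $x\in h$ gives $\mu^\delta\to\mu^*$. Set $\mu^0=\mu^*$ and $\theta_x(\delta)=\mu^\delta(x)+\delta$. This gives \eqref{theta}.

Next put $\varphi(0)=0$ and, for $\delta>0$,
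\[
\varphi(\delta)=\delta\prod_k\min\bigl\{1,\ p_\delta(h_k)+\max(0,2k\delta-1)\bigr\}.
\]
All factors are positive and continuous, and those with $k\ge1/\delta$ equal one. So $\varphi$ is continuous and satisfies \eqref{phi}. For $\delta\le1/(2k)$ we have $\varphi(\delta)\le p_\delta(h_k)$, and on $[1/(2k),1]$ the function $p_\delta(h_k)$ is bounded away from zero. This gives \eqref{kappa}.

Now let the form be finite. We use the curve selection lemma: a point in the closure of a semialgebraic set is the value at $0$ of a real analytic map on $(-1,1)$ that sends $(0,1)$ into the set \cite[Proposition 8.1.13]{BCR}. Apply it to $(\sigma^*,\mu^*)$ and the set of completely mixed profiles with their Bayes beliefs.

Along the resulting curve, each action probability has a power series with a positive leading coefficient. Truncate all these series at a common degree high enough to keep their leading terms. The truncations still sum to one at each information set, and they are positive for small $\delta>0$. The leading terms of all reach probabilities are unchanged, so the Bayes beliefs still tend to $\mu^*$. After rescaling $\delta$, we have a polynomial curve that is completely mixed on $(0,1]$.

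Each $\mu^\delta(x)$ is now a bounded rational function on $(0,1]$, and so extends to a Lipschitz function on $[0,1]$. Hence $\theta_x(\delta)=\mu^*(x)+K\delta$ satisfies \eqref{theta} for large $K$. Each $p_\delta(h_k)$ is a polynomial that is positive on $(0,1]$. Hence $\varphi(\delta)=\delta^m$ satisfies \eqref{phi} and \eqref{kappa} for a large integer $m$ and suitable $\kappa_k$.
\end{proof}

The last lemma is a standard use of Bernstein polynomials.

\begin{lemma}\label{coins}
Let $f:[0,1]\to\mathbb R$ be continuous and let $n_0\ge1$. There is a continuous function $F$ of $(y_n)_{n\ge n_0}$, $y_n\in\{0,1\}$, whose mean is $f(\delta)$ whenever the $y_n$ are independent and equal $1$ with probability $\delta$. If $f$ is a polynomial of degree at most $N$, then $F$ need depend only on $N$ of the coordinates.
\end{lemma}

\begin{proof}
Let $q(\delta)=\sum_ka_k\delta^k$ have degree at most $N$, and let $S$ be the sum of $N$ of the coordinates. The function
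\[
F_{q,N}=\sum_ka_k\binom Sk\Big/\binom Nk
\]
has mean $q(\delta)$. As $N\to\infty$, $F_{q,N}-q(S/N)$ tends to zero uniformly. So $\max|F_{q,N}|\le2\max_{[0,1]}|q|$ for large $N$.

By the Weierstrass theorem, $f=\sum_iq_i$ for polynomials $q_i$ with $\sum_i\max_{[0,1]}|q_i|<\infty$. For suitably large $N_i$ the series $\sum_iF_{q_i,N_i}$ converges uniformly. Its sum is the required $F$.
\end{proof}

\end{document}
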